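# Where the Past Enters and What Persists: Structural Roles under Instantaneous Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent factor can vary with the past because its own mechanism reads the previous state, or because it interacts instantaneously with a factor that does. The existing guarantee for *structural roles* (group expression, incoming influence and outgoing influence) restricts such interactions, and it may relabel the factors at every time step. We remove both limitations for generic nonparametric mechanisms, any acyclic instantaneous graph, and unknown $C^1$ mixing. No observationally equivalent model has fewer receivers of past influence than the true one. If ties are broken by the number of edges into receivers, one permutation aligns all three roles under the usual conditions for the other two. For time-homogeneous mechanisms, the same labels serve the whole sequence on all temporally active coordinates, even when the observation map changes arbitrarily at each step. The proofs rest on an entropy inequality and a rigidity theorem for products of conditional variances.

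## 1 Introduction

To describe an evolving system, one needs to know at which hidden factors the past enters. Suppose a meeting is recorded in short windows. A cost concern carried over from the previous window may prompt a design idea within the current one. Both factors then vary with the earlier discussion, although only the first inherits anything directly. The way participants voice a factor may also change between windows. This leads to the question:

> *Can we identify which hidden factors receive the past, and follow them through time, when they also act on one another?*

Li, Zhang and Zheng (2026), henceforth LZZ, assign each latent coordinate a structural role. It consists of the groups expressing it ($\mathbb A$), whether it has a delayed parent ($\mathbb B$), and whether it has a delayed child ($\mathbb C$). They identify the three attributes under one permutation and leave two problems open. With instantaneous edges, their argument needs every instantaneous parent of a receiver to be a receiver, in the learned model as well as the true one (their Appendix B.2). Their permutation may also change with time (their Appendix A.5).

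Other work on instantaneous dependence recovers latent structure by asking the log density to vary in every latent direction (Zhang et al., 2024; Li et al., 2025), sometimes within a specified noise model (Ng et al., 2025). Our question concerns systems in which only some mechanisms respond to the past, and we do not know which. It is the temporal form of the *minimal change* principle: does the representation with the fewest changing mechanisms locate the change correctly?

The difficulty is that the support of the transition cross Hessian no longer gives the set of receivers. A change of coordinates can remove a receiver, or move it to a coordinate with a different role. We therefore use whole transition laws. Every structural constraint of a learned model is linear or quadratic in these laws. For generic mechanisms, the constraints extend to artificial laws in which the true receivers are sharply concentrated. Concentration turns the problem into linear algebra at a single point.

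We make three contributions. **For incoming influence,** we prove that the minimal change principle gives the true number of receivers, with no sparsity assumption on instantaneous edges. **For correspondence,** we identify the complete role under one permutation and determine the remaining freedom in the coordinates. **For persistence,** we show that the labels can be kept fixed over time. All our conditions on the dynamics hold generically.

## 2 Preliminaries

**Data-generating process.** Let $Z_1,\dots,Z_T$ be a Markov sequence in $\mathbb R^N$, where $Z_1$ has a positive density. We observe $X_t=g_t(Z_t)$. Each $g_t$ is a $C^1$ embedding whose output coordinates are partitioned into groups $I_1,\dots,I_K$. Given $Z_{t-1}=u$, the density of $Z_t$ is

$$p_u(z)=\prod_{i=1}^N p_i(z_i\mid z_{P_i},u). \tag{1}$$

The instantaneous parent sets $P_i$ form a directed acyclic graph (DAG), and $F_i:=P_i\cup\{i\}$. Each factor is a positive, continuous conditional density on $\mathbb R$. It depends on $u$ only through the delayed parents of $i$. These objects may depend on $t$, which we suppress when possible.

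**Structural roles.** Following LZZ, $\mathcal S^{\mathbb A}_{t,k}$ is the set of coordinates on which group $k$ of $g_t$ depends. The *receivers* $\mathcal S^{\mathbb B}_t$ are the coordinates with a delayed parent. The *senders* $\mathcal S^{\mathbb C}_t$ are those with a delayed child. The indicators of these sets are $\mathbb A^{(k)}_{t,i}$, $\mathbb B_{t,i}$ and $\mathbb C_{t,i}$. We write

$$B=\mathcal S_t^{\mathbb B},\qquad b=|B|,\qquad E=\sum_{i\in B}|P_i|.$$

The *receiver graph* consists of the $E$ instantaneous edges that point into receivers.

**Definition 2.1 (Observational equivalence).** A learned model has the same form, with its own graphs, and is marked by hats. It is observationally equivalent to the true model if each $\widehat g_t$ has the same image as $g_t$ and the laws of $X_{1:T}$ agree.

In that case $\psi_t:=g_t^{-1}\circ\widehat g_t$ is a $C^1$ diffeomorphism of $\mathbb R^N$, and continuity gives

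$$\widehat p_v(y)=p_{\psi_{t-1}(v)}(\psi_t(y))\,|\det J_{\psi_t}(y)|\quad\text{for all }v,y. \tag{2}$$

A permutation $\sigma$ is *supported at $y$* if $(J_{\psi_t}(y))_{i,\sigma(i)}\ne0$ for every $i$. The Leibniz formula provides one at every $y$.

**Definition 2.2 (Probe).** For $C^1$ functions $m_i$ and scales $s_i>0$, the associated probe is the density

$$p(z)=\prod_{i\notin B}p_i(z_i\mid z_{P_i})\prod_{i\in B}\mathcal N\big(z_i;\,m_i(z_{P_i}),\,s_i^2\big).$$

It is *affine* if all $m_i$ are affine. Probes are not assumed to be observed.

For a function $f$ on $\mathbb R^N\times\mathbb R^N$, put

$$\|f\|_*=\inf\Big\{\int w:\ w\ge0\text{ Borel},\ |f(z,z')|\le w(z)w(z')\text{ for all }z,z'\Big\}.$$

This quantity is subadditive. Taking $w=\tau|f_1|+|f_2|/\tau$ gives $\|f_1\otimes f_2\|_*\le2(\|f_1\|_1\|f_2\|_1)^{1/2}$. Hence $p\mapsto p\otimes p$ is continuous from $L^1$ to $\|\cdot\|_*$.

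**Definition 2.3 (Variability).** The transition is *first-order variable* if, for some $(m_i)$, the probes of all scales lie in the $L^1$-closed span of $\{p_u\}$. It is *second-order variable* if $p\otimes p$ lies in the $\|\cdot\|_*$-closed span of $\{p_u\otimes p_u\}$ for every affine probe $p$.

Integrating out $z'$ shows that the second condition puts every affine probe in the $L^1$-closed span. It therefore implies the first. Both conditions concern only the true model.

**Definition 2.4 (Family profile).** For nonempty $S\subseteq[N]$, let

$$\nu(S)=\#\{i\in B:F_i=S\}-\#\{i\in B:P_i=S\}.$$

This adapts the standard imset of Studený (2005) to the receivers.

## 3 Identifiability Theory

Theorems 3.1 and 3.2 identify the number and the location of the receivers. Theorem 3.3 aligns them with the other two roles, and Theorem 3.5 aligns different times. Theorem 3.6 shows that the conditions on the dynamics are generic. Proofs are in Appendix A. Throughout, the two models are observationally equivalent.

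### 3.1 Identifying the number of receivers

**Theorem 3.1 (Validity of minimal change).** *If the true transition into time $t$ is first-order variable, then $\widehat b\ge b$.*

Both instantaneous graphs may be complete. The hypothesis covers additive models in which

$$Z_{t,i}=m_i(Z_{t,P_i})+\mu_i(u)+\epsilon_i\qquad(i\in B),$$

the noise is Gaussian, and the range of $(\mu_i)_{i\in B}$ has interior in $\mathbb R^b$. Indeed, Gaussian translates over an open set span $L^1(\mathbb R^b)$ densely, by analyticity and Wiener's theorem. The cross-Hessian span condition of LZZ is not a substitute.

**Example 1 (A receiver can disappear).** Take one group and $u=Z_{t-1,1}$. Let

$$Z_{t,1}=u+\epsilon_1,\qquad Z_{t,2}=u+Z_{t,1}+\epsilon_2,$$

where $\epsilon_1$ is standard normal and $\epsilon_2$ is logistic with log density $\ell$. At every $z$, the vectors $\partial_u\nabla_z\log p_u=(1+\ell'',-\ell'')$ span $\mathbb R^2$ as $u$ varies. Yet $Z_{t,2}-2Z_{t,1}=\epsilon_2-\epsilon_1$ is independent of the past, as in Fisher's (1934) location ancillaries. The coordinates $(Z_{t,2}-2Z_{t,1},\,Z_{t,1})$ therefore give an equivalent model with one receiver and no additional instantaneous edge.

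### 3.2 Identifying incoming support

**Theorem 3.2 (Identifiability of incoming support).** *Suppose that:*

*i. The true transition into time $t$ is second-order variable.*

*ii. $\widehat b\le b$.*

*Then $\widehat E\ge E$. Suppose also that:*

*iii. $\widehat E\le E$.*

*Then every permutation $\sigma$ supported at any point has the following properties.*

*(a) $\widehat{\mathcal S}^{\mathbb B}_t=\sigma(\mathcal S^{\mathbb B}_t)$.*

*(b) After relabeling by $\sigma$, the two receiver graphs are Markov equivalent.*

*(c) Whenever $\nu(S)\neq0$, the blocks $Z_{t,S}$ and $\widehat Z_{t,\sigma(S)}$ are related by a $C^1$ diffeomorphism.*

Consider the graph $Z_{t,1}\to Z_{t,2}\leftarrow Z_{t-1}$, which LZZ give as an obstacle to their method. Here $\nu(\{1\})=-1$ and $\nu(\{1,2\})=1$. The theorem identifies coordinate 2 as the only receiver. It also recovers $Z_{t,1}$ up to a scalar reparameterization, although the mechanism of $Z_{t,1}$ never changes.

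### 3.3 Joint identification of structural roles

**Theorem 3.3 (Joint identifiability under instantaneous dependence).** *Let $2\le t\le T-1$. In addition to assumptions i–iii of Theorem 3.2, suppose that:*

*iv. For some $z^\star$ and every $k$, the rows of $J_{g_t}(z^\star)$ indexed by $I_k$ span the coordinate subspace indexed by $\mathcal S^{\mathbb A}_{t,k}$.*

*v. The density $p(z_{t+1}\mid z_t)$ is $C^1$ in $z_t$. As $z_{t+1}$ varies, the vectors $\nabla_{z_t}\log p(z_{t+1}\mid z^\star)$ span the coordinate subspace indexed by $\mathcal S^{\mathbb C}_t$.*

*vi. $\sum_k|\widehat{\mathcal S}^{\mathbb A}_{t,k}|\le\sum_k|\mathcal S^{\mathbb A}_{t,k}|$ and $|\widehat{\mathcal S}^{\mathbb C}_t|\le|\mathcal S^{\mathbb C}_t|$.*

*Then every permutation $\sigma_t$ supported at $\psi_t^{-1}(z^\star)$ satisfies, for all $i$,*

$$\Big(\{\widehat{\mathbb A}^{(k)}_{t,\sigma_t(i)}\}_{k},\ \widehat{\mathbb B}_{t,\sigma_t(i)},\ \widehat{\mathbb C}_{t,\sigma_t(i)}\Big)=\Big(\{\mathbb A^{(k)}_{t,i}\}_{k},\ \mathbb B_{t,i},\ \mathbb C_{t,i}\Big). \tag{3}$$

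Assumptions ii, iv and vi are those of LZZ, and v follows from their outgoing span condition. The only new minimality condition is iii, and it cannot be omitted.

**Example 2 (A receiver can change role).** Let $Z_{t,1}$ have a generic mechanism, with both coordinates of $Z_{t-1}$ as parents and no instantaneous parent. Let $Z_{t,2}=Z_{t,1}+\epsilon$. The groups are $X_t^{(1)}=Z_t$ and $X_t^{(2)}=Z_{t,2}$. In the coordinates $y=(z_2-z_1,z_2)$, the transition density is $p_\epsilon(y_1)\,p_1(y_2-y_1\mid u)$. All assumptions other than iii hold. The true receiver is private to group 1, whereas the learned receiver is shared.

The next result shows that our four counts do not constrain the coordinates beyond the blocks already found.

**Proposition 3.4 (Remaining ambiguity).** *Let $\psi$ be a $C^1$ diffeomorphism of $\mathbb R^N$. Suppose that $\psi_S$ depends only on $y_S$ whenever $S$ is a group support, is the outgoing support, or has $\nu(S)\ne0$. Then the transition into $\psi^{-1}(Z_t)$ factorizes along a DAG with the same receivers and the same parents of receivers. No group or outgoing support is enlarged. The new factors are conditional densities, although they need not be continuous.*

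### 3.4 Identification across time

Call a transition *asymmetric* if, whenever $C^1$ diffeomorphisms $\alpha,\beta$ satisfy $\beta_*p_u=p_{\alpha(u)}$ for all $u$, the map $\alpha$ fixes every sender coordinate. The *temporally active* coordinates are

$$H=\mathcal S^{\mathbb C}\cup\bigcup_{i\in B}F_i.$$

**Theorem 3.5 (Persistent identity).** *Suppose that:*

*i. In each model the transition and its graphs do not depend on $t$. The observation maps may depend on $t$ arbitrarily.*

*ii. The true transition is second-order variable and asymmetric.*

*Then $(\psi_t)_H$ is the same function for all $2\le t\le T-1$. Suppose also that the assumptions of Theorem 3.3 hold at these times, with both span conditions valid on dense sets. Then (3) holds with permutations $\sigma_t$ that all agree on $H$.*

The restriction to $H$ is needed in general. Two independent standard normal coordinates without any edges can be exchanged at a single time step.

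### 3.5 Generic mechanisms

Fix the instantaneous and delayed graphs and the factors of the non-receivers. Generate each receiver by solving $\Lambda_i=\epsilon_i$ for $z_i$, where $\epsilon_i$ is standard normal and

$$\Lambda_i(z_i,z_{P_i},u)=a_i(z_{P_i},u)+\int_0^{z_i}e^{\rho_i(x,z_{P_i},u)}\,dx. \tag{4}$$

Here $a_i$ and $\rho_i$ are smooth and depend on $u$ only through the delayed parents. We require $z_i\mapsto\Lambda_i$ to be onto $\mathbb R$. This describes every smooth mechanism that is an increasing diffeomorphism in its noise.

Let $\Theta$ be the space of these $(a_i,\rho_i)_{i\in B}$, with locally uniform convergence of all derivatives. Let $\Theta_{\mathrm G}$ be the conditionally Gaussian subspace, in which $\rho_i$ does not depend on $x$. Both are Baire spaces. A property is *generic* if it holds on a countable intersection of dense open sets.

**Theorem 3.6 (Genericity).**

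*(a) In each of $\Theta$ and $\Theta_{\mathrm G}$, a generic transition is second-order variable. This remains true when $u$ is restricted to any nonempty open set.*

*(b) In $\Theta$, a generic transition satisfies the span condition v on a dense set and is asymmetric.*

Part (a) applies even when all receivers share a single scalar delayed parent.

**Corollary 3.7 (Roles over the whole sequence).** *Fix any graphs and a generic time-homogeneous transition in $\Theta$. Let $g_1,\dots,g_T$ be any embeddings satisfying iv on dense sets. Every equivalent model with a time-homogeneous transition that satisfies ii, iii and vi recovers all structural roles at all interior times, with the same labels on $H$.*

**Discussion.** The minimality conditions can be enforced without knowing the truth. The proofs show that the true model minimizes the number of group links, the number of senders and the number of receivers simultaneously. Among models with the fewest receivers, it also minimizes $E$. Alternatively, if the learned model satisfies the variability and span conditions too, exchanging the two models yields all the minimality conditions.

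Theorems 3.1 and 3.2 use $u$ only as an index. They therefore also apply to longer histories and to continuous environment variables.

## 4 Conclusion

For generic mechanisms, structural roles are jointly identifiable under every acyclic instantaneous graph. With time-homogeneous dynamics, the temporally active factors keep their identity under arbitrary changes of the observation embedding. These are population results, and genericity is meant in the Baire sense. We do not give sample-size bounds or recover individual delayed edges.

## Appendix A: Proofs

Write $\psi=\psi_t$. Label the learned coordinates in a topological order, so that $\widehat P_j\subseteq[j-1]$. For an integrable $f$, let $\tilde f=(f\circ\psi)|\det J_\psi|$, and let $\tilde f_S$ be its marginal on $y_S$.

### A.1 Proof of Theorem 3.1

**Lemma A.1 (Transfer to probes).** *Let $p$ be a probe in the $L^1$-closed span of $\{p_u\}$. Then, almost everywhere,*

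$$\tilde p(y)=\prod_{j\notin\widehat B}\widehat p_j(y_j\mid y_{\widehat P_j})\prod_{j\in\widehat B}q_j(y_j\mid y_{[j-1]}) \tag{5}$$

*for some conditional densities $q_j$. If $p\otimes p$ lies in the $\|\cdot\|_*$-closed span of $\{p_u\otimes p_u\}$, then $q_j$ depends on $y_{[j-1]}$ only through $y_{\widehat P_j}$.*

*Proof.* Put $q_j=\tilde p_{[j]}/\tilde p_{[j-1]}$ for all $j$, so that $\tilde p=\prod_jq_j$. For $j\notin\widehat B$, the linear map

$$f\mapsto\tilde f_{[j]}-\widehat p_j\,\tilde f_{[j-1]}$$

is bounded from $L^1(\mathbb R^N)$ to $L^1(\mathbb R^j)$. By (2) it annihilates every $p_u$. It therefore annihilates $p$, which proves (5).

For the second claim, consider the defect

$$\Delta(f)=\tilde f_{[j]}\,\tilde f_{\widehat P_j}-\tilde f_{[j-1]}\,\tilde f_{\widehat F_j}.$$

By (2), $\Delta(p_u)=0$ almost everywhere for each $u$. Suppose that

$$\Big|p\otimes p-\sum_mc_m\,p_{u_m}\otimes p_{u_m}\Big|\le w\otimes w.$$

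Change variables in both arguments, integrate each argument down to the required marginal, and then set the arguments equal. This gives

$$|\Delta(p)|\le\tilde w_{[j]}\,\tilde w_{\widehat P_j}+\tilde w_{[j-1]}\,\tilde w_{\widehat F_j}\quad\text{a.e.}$$

Choose a sequence of such $w$ with summable integrals. All their marginals tend to zero almost everywhere. Thus $\Delta(p)=0$, that is, $q_j=\tilde p_{\widehat F_j}/\tilde p_{\widehat P_j}$. ∎

*Proof of Theorem 3.1.* By acyclicity there is a point $z^0$ with $z^0_i=m_i(z^0_{P_i})$ for all $i\in B$. Take the probe with all scales equal to $\varepsilon$. Let $Q$ be the cube of side $\varepsilon$ centered at $\psi^{-1}(z^0)$.

Since $\psi$ and the $m_i$ are $C^1$, we have $\tilde p\ge c\varepsilon^{-b}$ on $Q$, with $c>0$ independent of small $\varepsilon$. On the other hand, the factors $\widehat p_j$ in (5) are bounded on $Q$, and each $q_j$ integrates to one. Integrating in reverse order gives

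$$c\,\varepsilon^{N-b}\le\int_Q\tilde p\le C\varepsilon^{N-\widehat b}.$$

Letting $\varepsilon\to0$ yields $\widehat b\ge b$. ∎

### A.2 Proof of Theorem 3.2

By Theorem 3.1, $\widehat b=b$. The case $b=0$ is immediate, so assume $b\geq1$.

Fix $y^0$. Let $d_i$ be the rows of $J_\psi(y^0)$ and $e_j$ the standard row vectors. Put

$$V_S=\operatorname{span}\{d_i:i\in S\},\qquad\widehat V_S=\operatorname{span}\{e_j:j\in S\}.$$

For positive definite $\Sigma$, let $\operatorname{dist}_\Sigma$ be distance in the norm $(\xi\Sigma\xi^\top)^{1/2}$. Define the products of conditional standard deviations

$$\Phi(\Sigma)=\prod_{i\in B}\operatorname{dist}_\Sigma(d_i,V_{P_i}),\qquad\widehat\Phi(\Sigma)=\prod_{j\in\widehat B}\operatorname{dist}_\Sigma(e_j,\widehat V_{\widehat P_j}).$$

**Lemma A.2 (Entropy inequality).** *There is a constant $C$ such that $\widehat\Phi(\Sigma)\le C\,\Phi(\Sigma)$ for all $\Sigma\succ0$.*

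*Proof.* Fix a compact neighborhood of $y^0$. On it, $|\det J_\psi|$ and the true non-receiver factors are bounded below by positive constants. The learned non-receiver factors are bounded above. All constants below depend only on these bounds and on $N$.

Given $\Sigma$, choose $\lambda_{ik}$ so that $d_i-\sum_{k\in P_i}\lambda_{ik}d_k$ has norm $r_i:=\operatorname{dist}_\Sigma(d_i,V_{P_i})$. With $z^0=\psi(y^0)$, take the affine probe

$$m_i(z_{P_i})=z^0_i+\sum_{k\in P_i}\lambda_{ik}(z_k-z^0_k),\qquad s_i=\varepsilon r_i.$$

Let $Y=y^0+\varepsilon\Sigma^{1/2}\Xi$, where $\Xi$ is uniform on the unit ball. For $\varepsilon$ small enough, depending on $\Sigma$, the point $Y$ stays in the fixed neighborhood. At $z=\psi(Y)$ we then have $|z_i-m_i|\le\varepsilon r_i+o(\varepsilon)\le2s_i$. Lemma A.1 gives, almost surely,

$$\sum_{j\in\widehat B}\log q_j(Y_j\mid Y_{\widehat P_j})\ge-\log\big(\varepsilon^b\Phi(\Sigma)\big)-C_1. \tag{6}$$

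Let $\operatorname{Ent}$ denote differential entropy, and put $n=|\widehat P_j|$. Gibbs' inequality and the rotation invariance of $\Xi$ give

$$\begin{aligned}\mathbb E\log q_j(Y_j\mid Y_{\widehat P_j})&\le-\operatorname{Ent}(Y_j\mid Y_{\widehat P_j})\\&=-\log\big(\varepsilon\operatorname{dist}_\Sigma(e_j,\widehat V_{\widehat P_j})\big)-\operatorname{Ent}(\Xi_{n+1}\mid\Xi_{[n]}).\end{aligned}$$

The last entropy is finite and depends only on $n$ and $N$. Sum over $j$ and compare with (6). The powers of $\varepsilon$ cancel because $\widehat b=b$. ∎

**Lemma A.3 (Rigidity).** *If $\widehat b=b$ and $\widehat\Phi\le C\Phi$, then $\widehat E\ge E$. If moreover $\widehat E=E$, then $\widehat\Phi/\Phi$ is constant.*

*Proof.* Let $\mathcal L$ be the set of $b\times N$ matrices with rows $\ell_i\in\mathbb R_{>0}\,d_i+V_{P_i}$, for $i\in B$. Let $\pi(L)$ be the product over $i$ of the coefficient of $d_i$ in $\ell_i$. Define $\widehat{\mathcal L}$ and $\widehat\pi$ in the same way. The two sets are manifolds of dimensions $b+E$ and $b+\widehat E$. We construct a continuous injection from the first into the second.

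*Step 1: pivots.* The *pivot* of a nonzero row vector is the index of its last nonzero entry. A subspace of dimension $n$ has exactly $n$ pivots. For $L\in\mathcal L$ and $I\subseteq B$, put $W_I=\operatorname{span}\{\ell_i:i\in I\}$. It has dimension $|I|$ by acyclicity. We claim:

$$\text{if }j\text{ is a pivot of }W_I,\text{ then }j\in\widehat B\text{ and }W_I\text{ meets }e_j+\widehat V_{\widehat P_j}. \tag{7}$$

Let $\Sigma_0$ be the orthogonal projector with kernel $W_I$, and let $\Sigma_\delta=\Sigma_0+\delta^2I_N$. As $\delta\to0$, we have $\Phi(\Sigma_\delta)=O(\delta^{|I|})$.

Every factor of $\widehat\Phi(\Sigma_\delta)$ is at least $\delta$. The factor indexed by $j$ stays bounded away from zero unless $W_I$ meets $e_j+\widehat V_{\widehat P_j}$. Hence at least $|I|$ indices $j\in\widehat B$ have such an intersection. Each of them is a pivot of $W_I$, so they are all of its pivots. This proves (7).

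*Step 2: an orthogonal change of rows.* Taking $I=B$ shows that the row space of $L$ has pivot set $\widehat B$. Thus $L_{:,\widehat B}$ is invertible. There is a unique orthogonal $O$, continuous in $L$, such that $(OL)_{:,\widehat B}$ is lower triangular with positive diagonal. Index its rows $o_j$ by $\widehat B$, and put $\Gamma(L)=OL$. We show that $\Gamma(L)\in\widehat{\mathcal L}$.

Fix $j\in\widehat B$. Let $J=\{k\in\widehat B:k\ge j\}$ and $A=L_{:,J}$. The rows $o_k$ with $k<j$ span the left kernel of $A$. Therefore $o_j$ is a positive multiple of the least-norm solution $x$ of

$$xA=(1,0,\dots,0). \tag{8}$$

For each $I\subseteq B$ such that $A_{I,:}$ is square and invertible, let $x^I$ be the unique solution of (8) supported on $I$. Differentiating the Cauchy–Binet identity $\det(A^\top A)=\sum_I\det(A_{I,:})^2$ with respect to $A$ gives the classical formula (see Ben-Tal and Teboulle, 1990)

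$$x=\sum_I\frac{\det(A_{I,:})^2}{\det(A^\top A)}\,x^I. \tag{9}$$

The pivot of $x^IL\in W_I$ belongs to $\widehat B$, so by (8) it equals $j$. By (7), some $x'$ supported on $I$ satisfies $x'L\in e_j+\widehat V_{\widehat P_j}$. This $x'$ also solves (8), and hence $x'=x^I$. The weights in (9) sum to one, so $xL\in e_j+\widehat V_{\widehat P_j}$. Thus $\Gamma(L)\in\widehat{\mathcal L}$.

*Step 3: dimensions.* Suppose $\Gamma(L)=\Gamma(L')$. Then $L'=O'L$ with $O'$ orthogonal. Express both matrices in the basis $(d_i)$ and keep the columns in $B$. In a true topological order, both are triangular with positive diagonal, which forces $O'=I_b$. So $\Gamma$ is injective. Invariance of domain gives $\widehat E\ge E$. If $\widehat E=E$, it also shows that $\Gamma(\mathcal L)$ is open in $\widehat{\mathcal L}$.

*Step 4: normalization.* Normalize the rows of $L$ to $d_i+\sum_{k\in P_i}\lambda_{ik}d_k$. Then $\det L_{:,\widehat B}$ is affine in each $\lambda_{ik}$ and never vanishes, so it is constant. Restoring the row scales, we obtain $c>0$ with

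$$\widehat\pi(\Gamma(L))=|\det L_{:,\widehat B}|=c\,\pi(L)\quad\text{for all }L\in\mathcal L. \tag{10}$$

*Step 5: the equality case.* Assume $\widehat E=E$. Minimizing row by row gives

$$\frac b2+\log\Phi(\Sigma)=\min_{L\in\mathcal L}\Big\{\tfrac12\operatorname{tr}(L\Sigma L^\top)-\log\pi(L)\Big\}.$$

The same formula holds with hats. The learned minimizer $\widehat L(\Sigma)$ consists of normalized regression residuals, so it is unique and continuous in $\Sigma$.

Every $\widehat L\in\widehat{\mathcal L}$ occurs as a minimizer. To see this, complete $\widehat L$ to a lower triangular matrix $M$ with the rows $e_j$, $j\notin\widehat B$, and take $\Sigma=(M^\top M)^{-1}$. The rows of $M$ are then $\Sigma$-orthonormal, so row $j$ has norm one and is orthogonal to $\widehat V_{\widehat P_j}$.

It follows that $\{\Sigma:\widehat L(\Sigma)\in\Gamma(\mathcal L)\}$ is nonempty and open. The map $\Gamma$ preserves the trace term, so (10) gives $\widehat\Phi=\Phi/c$ on this set. Since $\Phi^2$ and $\widehat\Phi^2$ are rational in $\Sigma$, the identity holds everywhere. ∎

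*Proof of Theorem 3.2.* The two lemmas give $\widehat E\ge E$. Assume iii. For a nonzero subspace $V$, let $\operatorname{Gr}_V(\Sigma)$ be the Gram determinant of a basis of $V$, defined up to a scalar. Squared distances are ratios of Gram determinants. Lemma A.3 therefore says that

$$\prod_{S\ne\emptyset}\operatorname{Gr}_{V_S}^{\,\nu(S)}\quad\text{and}\quad\prod_{S\ne\emptyset}\operatorname{Gr}_{\widehat V_S}^{\,\widehat\nu(S)}$$

are proportional.

Each $\operatorname{Gr}_V$ is irreducible, because after a linear change of variables it is the determinant of a generic symmetric matrix. It also determines $V$: at a positive semidefinite matrix with kernel $\mathbb R\xi$, it vanishes exactly when $\xi\in V$. Unique factorization now gives a bijection $S\mapsto\widehat S$ between the supports of $\nu$ and $\widehat\nu$ such that

$$V_S=\widehat V_{\widehat S},\qquad\nu(S)=\widehat\nu(\widehat S). \tag{11}$$

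Let $\sigma$ be supported at $y^0$. By (11), $\sigma(S)\subseteq\widehat S$, and the two sets have equal size. Hence $\widehat\nu(\sigma(S))=\nu(S)$ for all nonempty $S$.

As for characteristic imsets (Studený et al., 2010), sum over the supersets of a nonempty set $Q$:

$$\sum_{S\supseteq Q}\nu(S)=\#\{i\in B:\ i\in Q\subseteq F_i\}.$$

For $Q=\{i\}$ this equals $\mathbb B_{t,i}$, which proves (a). For a pair, it indicates adjacency in the receiver graph. For an unshielded triple, it indicates a collider. DAGs with the same adjacencies and unshielded colliders are Markov equivalent (Verma and Pearl, 1990), which proves (b).

Finally, let $\nu(S)\ne0$. The subspace $V_S$ varies continuously with $y^0$, and by (11) it takes finitely many values. It is therefore constant on $\mathbb R^N$. So $z_S$ depends only on $y_{\widehat S}$, and $y_{\widehat S}$ depends only on $z_S$. This proves (c). ∎

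### A.3 Proofs of Theorem 3.3 and Proposition 3.4

*Proof of Theorem 3.3.* Take $y^0=\psi^{-1}(z^\star)$. The treatment of $\mathbb A$ and $\mathbb C$ follows LZZ. The identity $J_{\widehat g_t}=J_{g_t}J_\psi$ and assumption iv give

$$V_{\mathcal S^{\mathbb A}_{t,k}}\subseteq\widehat V_{\widehat{\mathcal S}^{\mathbb A}_{t,k}}.$$

Differentiate the logarithm of (2) at time $t+1$ with respect to its past argument. Assumption v gives

$$V_{\mathcal S^{\mathbb C}_t}\subseteq\widehat V_{\widehat{\mathcal S}^{\mathbb C}_t}.$$

By vi, all these inclusions are equalities. A permutation supported at $y^0$ thus carries each true group support, and the outgoing support, onto its learned counterpart. By Theorem 3.2(a), the same permutation does so for the receivers. ∎

*Proof of Proposition 3.4.* Say that a receiver $j$ *follows* a receiver $i$ if $j$ is the only receiver with parent set $F_i$. Such a $j$ exists exactly when $\nu(F_i)=0$. This relation partitions $B$ into maximal chains. For a chain $c$, let $P_c$ be the parent set of its first member and $F_c=P_c\cup c$. By maximality, $\nu(F_c)\ne0$, and $\nu(P_c)\ne0$ unless $P_c$ is empty.

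In a topological order, move the members of each chain to the positions directly after its first member. The order remains topological. List the chains as $c_1,\dots,c_n$ in this order. Put $G_0=\emptyset$,

$$G_l=F_{c_1}\cup\dots\cup F_{c_l},\qquad G_l^-=G_{l-1}\cup P_{c_l}.$$

Let $q_l$ be the product of the factors in $c_l$. Integrate out the coordinates after $c_l$, and then the remaining coordinates outside $G_l$. The latter occur only in non-receiver factors. Given $u$, the density of $Z_{t,G_l}$ is therefore

$$\kappa_l(z_{G_l^-})\,q_1\cdots q_l,$$

where $\kappa_l$ does not depend on $u$. This has three consequences:

- The law of $Z_{t,G_l^-}$ given $Z_{t,G_{l-1}}$ does not depend on $u$.
- Given $u$ and $Z_{t,P_{c_l}}$, the blocks $Z_{t,F_{c_l}}$ and $Z_{t,G_l^-}$ are independent.
- The law of $Z_t$ given $Z_{t,G_n}$ does not depend on $u$.

Every block named here generates the same $\sigma$-field in the new coordinates, because the inverse of a block triangular Jacobian is block triangular. So the three statements hold for $\psi^{-1}(Z_t)$. The chain rule along $G_1^-\subseteq G_1\subseteq G_2^-\subseteq\dots\subseteq[N]$ gives the required factorization. The claim about the other supports follows directly from the hypothesis on $\psi$. ∎

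### A.4 Proof of Theorem 3.5

Put $\beta_t=\psi_{t+1}\circ\psi_t^{-1}$. Apply (2) at two consecutive times and use time homogeneity. This gives

$$(\beta_t)_*p_u=p_{\beta_{t-1}(u)},\qquad2\le t\le T-1.$$

By asymmetry, $\beta_{t-1}$ fixes the sender coordinates. Since $p_u$ depends only on these coordinates, $\beta_t$ preserves every $p_u$.

By variability, $\beta_t$ also preserves every affine probe. The ratio of any two such probes is therefore invariant under $\beta_t$. Compare two probes of unit scale that differ only by a unit shift of $m_i$. Their log ratio is $z_i-m_i(z_{P_i})-\frac12$. Taking $m_i=0$, and then $m_i=z_k$ for $k\in P_i$, shows that $\beta_t$ fixes $z_{F_i}$. Thus $\beta_2,\dots,\beta_{T-2}$ fix $z_H$, which is the first claim.

Under the further assumptions, the subspace equalities in the proof of Theorem 3.3 extend to every point by continuity. So any permutation supported at any point satisfies (3).

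Fix $y^0$. The set $H$ is the union of $\mathcal S^{\mathbb C}$ and the inclusion-maximal sets $F_i$, $i\in B$. Each of the latter has $\nu(F_i)=1$. Hence $V_H=\widehat V_{\widehat H}$ for some set $\widehat H$. The matrix $J_{\psi_t}(y^0)$ is thus block triangular with invertible diagonal blocks. By the first claim, neither $\widehat H$ nor the $H\times\widehat H$ block depends on $t$. Choose a nonzero Leibniz term of this block once, and one of the complementary block for each $t$. Together they define the required $\sigma_t$. ∎

### A.5 Proofs of Theorem 3.6 and Corollary 3.7

The space $\Theta_{\mathrm G}$ is a Fréchet space. Surjectivity in (4) means that, for each $n$, some $R$ makes both $|\int_0^{\pm R}e^{\rho_i}|$ exceed $n$ whenever the other arguments have norm at most $n$. For each $n$ this is an open condition. So $\Theta$ is a $G_\delta$ subset of a Fréchet space, and hence Baire. By Scheffé's lemma, $p_u\in L^1$ depends continuously on $u$ and the mechanisms jointly.

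**Finite-dimensional families.** Write each $a_i$ and $\rho_i$ as a linear combination of finitely many bounded smooth functions of its $z$-arguments. Collect all coefficients in $\theta\in\mathbb R^d$, and let $\bar p_\theta$ be the resulting density. Call a transition *tame* if $p_u=\bar p_{\vartheta(u)}$, where each $\vartheta_m$ is a polynomial in the delayed parents of the receiver it belongs to. Polynomial approximation and cutoffs show that tame transitions are dense in both spaces.

Let $\theta$ be complex, with real part in a fixed ball and imaginary part so small that $|\operatorname{Im}\rho_i|\le\pi/8$. The average of $e^{\rho_i}$ over $[0,z_i]$ has argument at most $\pi/8$ in absolute value. Its modulus lies between two positive constants. Therefore $\operatorname{Re}\Lambda_i^2\ge2\kappa z_i^2-C$ for some $\kappa>0$. The factor of receiver $i$ is $(2\pi)^{-1/2}e^{\rho_i-\Lambda_i^2/2}$, so

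$$|\bar p_\theta|\le w_0:=C'\prod_{i\notin B}p_i\prod_{i\in B}e^{-\kappa z_i^2},\qquad\int w_0<\infty.$$

By Cauchy's estimates, $\theta\mapsto\bar p_\theta\otimes\bar p_\theta$ is holomorphic into the Banach space $\mathcal W$ with norm $\sup|f|/(w_0\otimes w_0)$. Convergence in $\mathcal W$ implies convergence in $\|\cdot\|_*$. The same estimate shows that $\theta\mapsto\sqrt{\bar p_\theta}$ is analytic into $L^2$.

**Part (a).** Fix an open ball $U$, an affine probe $p$, and $\eta>0$. Consider the transitions for which $p\otimes p$ has distance less than $\eta$ from $\operatorname{span}\{p_u\otimes p_u:u\in U\}$. They form an open set, by continuity. It suffices to prove that this set is dense. We can then intersect over rational $U$, $p$ and $\eta$, and reach all affine probes by continuity.

Start with a tame transition. The probe $p$ has $a_i=-m_i/s_i$ and $\rho_i=-\log s_i$. Enlarge the finite family, with zero coefficients, by constants and by cutoffs of these $a_i$. By Scheffé's lemma, we can arrange that some $\theta^\circ$ satisfies

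$$\|\bar p_{\theta^\circ}\otimes\bar p_{\theta^\circ}-p\otimes p\|_*<\eta.$$

Choose the complex domain above to be convex and to contain $\theta^\circ$ and $\vartheta(u^0)$, where $u^0\in U$.

Let $\omega_m(s)=\exp(-s^{-2m})$, with $\omega_m(0)=0$. For each $m\in[d]$, choose a delayed parent $l(m)$ of the receiver to which $\theta_m$ belongs. Replace $\vartheta_m(u)$ by

$$\vartheta_m(u)+\delta\,\omega_m\big(u_{l(m)}-u^0_{l(m)}\big).$$

This perturbation respects both graphs and tends to zero with $\delta>0$.

Suppose a continuous functional on $\mathcal W$ annihilates the perturbed $p_u\otimes p_u$ for all $u$ near $u^0$. Let $\chi(\theta)$ be its value at $\bar p_\theta\otimes\bar p_\theta$. The function

$$G(s,x)=\chi\big(\vartheta(u^0+s\mathbf 1)+\delta x\big)$$

is analytic near zero. It vanishes at $(s,\omega_1(s),\dots,\omega_d(s))$ for all small $s>0$.

However, along this curve every nonzero analytic germ is bounded below in modulus by a positive multiple of a monomial in $s,\omega_1,\dots,\omega_d$. We prove this by induction on $d$, the case $d=0$ being clear. Write the germ as $x_d^kG_1$ with $G_1|_{x_d=0}\not\equiv0$. Along the curve, $G_1$ differs from this restriction by $O(\omega_d)$. That error is negligible against every monomial in $s,\omega_1,\dots,\omega_{d-1}$, which completes the induction.

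Hence $G\equiv0$, and $\chi\equiv0$ by the identity theorem. By Hahn–Banach, $\bar p_{\theta^\circ}\otimes\bar p_{\theta^\circ}$ lies in the closed span of the perturbed $p_u\otimes p_u$. This proves density.

**A family of perturbations.** For part (b), fix a transition in $\Theta$, a point $u^0$, and receivers $i(1),\dots,i(r)$, not necessarily distinct. Let $\phi_m$ be a narrow smooth bump of height one at the point $m\in\mathbb R$. Add $\tau_m\phi_m(z_{i(m)})$ to $\rho_{i(m)}$. With $i=i(m)$, the resulting score at $\tau=0$ is

$$S_m(z)=\partial_{\tau_m}\log p_{u^0}(z)=\phi_m(z_i)-\Lambda_i\int_0^{z_i}\phi_me^{\rho_i}.$$

At $z=n\mathbf 1$, it vanishes for $1\le n<m$ and is close to one for $n=m$. So the matrix $(S_m(n\mathbf 1))_{n,m\le r}$ is invertible.

**The outgoing span.** Let $l_1,\dots,l_r$ be the senders, and let $i(m)$ be a delayed child of $l_m$. Set $\tau_m=\delta(u_{l_m}-u^0_{l_m})$. At $u^0$, this adds $\delta\,(S_m(n\mathbf 1))$ to the matrix $(\partial_{u_{l_m}}\log p_u(n\mathbf 1))$. Its determinant is then a nonzero polynomial in $\delta$. So the span condition at $u^0$ holds on a dense set of transitions, and that set is open. Intersect over rational $u^0$.

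**Asymmetry.** Let $r=2N+1$, and define the matrix of Hellinger affinities

$$R(u_1,\dots,u_r,v_1,\dots,v_r)=\big(\langle\sqrt{p_{u_j}},\sqrt{p_{v_k}}\rangle\big)_{j,k\le r}.$$

If $\beta_*p_u=p_{\alpha(u)}$ for all $u$, then $R$ is invariant under $\alpha$. Suppose $\alpha$ moves a sender coordinate $l$. Then there are rational balls $U,U'$ with $\alpha(U)\subseteq U'$ whose closures have disjoint projections on coordinate $l$. It therefore suffices to show that, for each such triple $(l,U,U')$, the condition

$$R(U^{2r})\not\subseteq R\big(\overline{U'}^{\,2r}\big) \tag{12}$$

is open and dense. Openness follows from continuity and compactness.

For density, start with a tame transition. The right side of (12) is a smooth image of dimension at most $2rN<r^2$, so it has measure zero in $\mathbb R^{r\times r}$.

Take $u^0\in U$, and let all $i(m)$ be one delayed child of $l$. Let $f(u,\tau)\in L^2$ be the square root of the perturbed density. The $r$ derivatives $\partial_{\tau_m}f(u^0,0)$ are linearly independent. They lie in the closed span of $\{f(u^0,\tau):\tau\in\mathbb R^r\}$. Hence there are $\zeta^1,\dots,\zeta^r\in\mathbb R^r$ such that

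$$\det\big(\langle\partial_{\tau_m}f(u_j,\tau^j),\,f(v_k,\zeta^k)\rangle\big)_{m,k}\ne0\quad\text{for every }j \tag{13}$$

when all $\tau^j=0$ and all $u_j=v_k=u^0$.

Fix $2r$ points $u_j,v_k\in U$ with distinct $l$-coordinates, close enough to $u^0$ that (13) persists. The product of the determinants in (13) is analytic in $(\tau^j,\zeta^k)$ and not identically zero. So (13) also holds at arbitrarily small values of these vectors.

At such values, the map

$$(\tau^1,\dots,\tau^r)\mapsto\big(\langle f(u_j,\tau^j),f(v_k,\zeta^k)\rangle\big)_{j,k}$$

has an invertible block diagonal Jacobian. We can therefore choose arbitrarily small $\tau^j$ and $\zeta^k$ for which its value avoids the null set. Interpolate these vectors by a function $\tau(u_l)$, using fixed bumps supported away from the projection of $\overline{U'}$. This is an arbitrarily small admissible perturbation. It leaves the right side of (12) unchanged and makes (12) true. This completes the proof of Theorem 3.6. ∎

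*Proof of Corollary 3.7.* Theorem 3.6 supplies variability, asymmetry, and condition v on a dense set. The set where iv holds is open, so iv and v hold at a common point. Apply Theorems 3.3 and 3.5. ∎

## Appendix B: Related Work

**Structural roles.** The definition of roles, the supported-permutation argument, and the treatment of $\mathbb A$ and $\mathbb C$ come from LZZ. Their method needs the receivers to span the same cotangent subspace in both models. With instantaneous edges this can fail even when the roles are identifiable. Here the receivers are instead recovered as a signed sum of the subspaces in (11).

**Minimal change.** The sparse mechanism shift hypothesis was stated by Schölkopf et al. (2021). Guarantees are available for observed causal variables (Perry et al., 2022), for conditionally independent latents (Lachapelle et al., 2022), and for shifted nodes in linear latent models (Chen et al., 2024). Theorems 3.1 and 3.2 allow nonlinear mixing, nonparametric mechanisms and arbitrary acyclic dependence together. In exchange, they use infinitely many transition laws, which a continuous past provides.

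**Instantaneous dependence.** Lippe et al. (2023) use interventions with known targets, and Yamada et al. (2026) use nonstationarity. Zhang et al. (2024) recover the latent Markov network. Li et al. (2025) recover individual latents under a sparsity condition on the true graph. Ng et al. (2025) recover the DAG for additive or heteroscedastic noise models. Theorem 3.2 imposes no condition on the true DAG and no noise model on the learned one, and it allows any set of mechanisms to be invariant.

**Tools.** Selecting the sparsest DAG is a standard principle for observed variables (Raskutti and Uhler, 2018). Draisma and Zwiernik (2017) determine the linear symmetries of a Gaussian DAG model. Lemma A.3 instead compares two different models, restricted to their receivers, from a one-sided bound. First-order variability is a completeness condition, and the genericity of completeness has been studied in econometrics (Andrews, 2017). The link between latent ambiguity and symmetries of the mechanism, used in Theorem 3.5, appears for a fixed observation map in Ahuja et al. (2022).
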